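# Dimension-Free Wasserstein Rates for Score-Based Generative Models on Manifolds without a Density Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Wasserstein guarantees for score-based generative models on an unknown manifold have relied on a density bounded away from zero. We remove this assumption, together with all dependence on the ambient dimension $D$. For a $\beta$-Hölder density on a $d$-dimensional $C^{\beta+1}$ manifold, or on a finite union of $C^{\beta+1}$ graphs, we construct a variance-preserving diffusion model with expected Wasserstein-1 error $\tilde O(n^{-(\beta+1)/(d+2\beta)}\vee n^{-1/2})$, uniformly in $D$. This is the minimax rate up to logarithms. The model uses one sparse ReLU network for all noise levels and a discrete sampler. If the square root of the density is also $\beta$-Hölder, as it is for densities bounded below, ordinary denoising score matching suffices. In general we train with a normalized version of that loss. We also prove that, for $d\ge3$ and without a lower bound, no estimator attains the corresponding rate in squared score error.

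## 1 Introduction

Score-based generative models (SGMs) learn to remove Gaussian noise from data, and generate samples by applying the learned denoiser at decreasing noise levels [9, 16]. If the data have a $\beta$-Hölder density on a $d$-dimensional manifold in $\mathbb R^D$, the best possible $\mathsf W_1$ error from $n$ observations is, up to logarithms,

$$\mathfrak r:=n^{-(\beta+1)/(d+2\beta)}\vee n^{-1/2};$$

see [5, 13, 18]. This paper asks which assumptions an SGM needs to reach that rate.

Fu, Suzuki, Lee and Nitanda [7] prove the bound $\tilde O(p_{\min}^{-C}D^{O_\beta(d)}\mathfrak r)$ for $d>2$, a $C^\infty$ manifold, and a density at least $p_{\min}>0$. Their small-noise conditions restrict $D$ to a fractional power of $n$. They train separate networks on different time intervals and simulate the reverse process exactly. We remove both prefactors and each of these restrictions.

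| Paper | Support | Density lower bound | Ambient factor in front of $\tilde O(\mathfrak r)$ |
|---|---|---|---|
| [19] | smooth manifold, positive reach | required | grows with $D$ |
| [7], [22] | smooth manifold, positive reach | required | $D^{O_\beta(d)}$ |
| [1], revised version | $C^k$ manifold, $k\ge\frac{d}{d-2}(\beta+1)$, positive reach | required | none if $\log D=O(\log n)$ |
| This paper | finite union of $C^{\beta+1}$ graphs | not required | none, for every $D$ |

*Table 1: $\mathsf W_1$ guarantees for neural SGMs when $d\ge3$.*

**Comparison with earlier manifold analyses.** The closest result is the revised paper of Azangulov, Deligiannidis and Rousseau [1], which is stronger than the $\sqrt D$ version discussed in [7]. Its authors explain that their manifold-learning step depends on the density lower bound, and they leave open whether that assumption is necessary. We show that it is unnecessary for their Wasserstein rate, but that it cannot simply be dropped from their rate for the squared score error.

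The optimal estimators of [5, 18] are not score-based. Our model class is in the spirit of the mixtures of generative models in [18]. Among SGM results without a lower bound, [21] treats full-dimensional densities in total variation, [4] obtains the slower rate of about $n^{-1/d}$ without smoothness, and [12] treats approximation.

**Other recent work.** Bonis, Pham Ngoc and Tran [3] reach the intrinsic exponent by constraining derivatives of the score estimator. The preprint [23] studies one network trained over log-uniform noise levels with the noise-prediction loss. We have not compared its theorems with ours, and we claim no priority for joint training as such.

### 1.1 Our contributions

1. *No density lower bound.* Theorem 5.2 gives the rate $\tilde O(\mathfrak r)$ for all $\beta>0$ and $d\ge1$, with densities that may vanish. The support may have boundaries and self-intersections.

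2. *No ambient dependence.* The error bound, the number of trained parameters and the number of sampling steps do not depend on $D$. Under the assumptions of [7] or [1], this holds for one ordinary empirical risk minimizer shared by all noise levels. Only $C^{\beta+1}$ geometry is used.

3. *A barrier for squared score error.* For $d\ge3$ and densities that may vanish, the minimax squared error of the denoiser exceeds $\mathfrak r^2$ by a power of $n$ (Proposition 4.2). Thus the usual route through that error cannot give the first result.

Our estimator differs from that of [7]. Its outer layers are tied to held-out data, and its sampler clips each prediction to a ball around an earlier one. For general Hölder densities, training is a min–max problem. We do not optimize the powers of $\log n$ or of the geometric constants.

**Technical overview.** We interpolate held-out observations by local polynomials on cells of side $h\asymp n^{-1/(d+2\beta)}$, and replace low-density cells by atoms. A network computes the denoiser of this surrogate law by quadrature on windows whose centers are affine in the input. No nearest-point projection is needed. At noise levels above $h$, empirical averages concentrate uniformly over all measurable functions, so one network can serve every level. Finally, we show that the sampler needs accuracy only in a truncated $L^1$ sense.

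We borrow three ideas from [1]: localization through Gaussian suprema, local spans of sample points, and enforced consistency along the trajectory. The multiscale treatment of $\mathsf W_1$ goes back to [14]. Other sources are credited where they are used.

## 2 Background

### 2.1 Notation

Fix $\beta>0$, $d\ge1$, $\Lambda\ge2$ and $n\ge3$. Constants $C,c>0$ depend only on $(\beta,d)$. Put

$$\ell=\Lambda\log n,\qquad h=1/\lceil n^{1/(d+2\beta)}\rceil,\qquad \varepsilon=h^{\beta+1},$$

and write $A\lessapprox B$ for $A\le\ell^CB$.

We write $|\cdot|$ for Euclidean and operator norms, $B(x,t)$ for a closed ball, and $\Pi_A$ for the projection onto a closed convex set $A$. The density of $\mathcal N(0,\sigma^2I_D)$ is $\gamma_\sigma$, and $\xi$ is a standard Gaussian vector. The $C^s$ norm bounds the derivatives of order less than $s$ and the $(s+1-\lceil s\rceil)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Vector values are measured in Euclidean norm.

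Our final upper bounds concern quantities that are at most $4\Lambda^2$. They are therefore trivial unless $\ell^{C_0}\le n$, where $C_0=C_0(\beta,d)$ is as large as we wish. We assume this inequality in their proofs and in all lemmas. Thus $n$ is large, any quantity $\lessapprox1$ is smaller than any prescribed positive power of $n$, and

$$1/n\le\varepsilon\le\mathfrak r,\qquad nh^{d+2\beta}\asymp1 .$$

### 2.2 Score-based generative models

**Forward process.** Let $X\sim P$. The variance-preserving process has marginals $X_t=e^{-t}(X+\sigma\xi)$, where $\sigma=\sqrt{e^{2t}-1}$. We work with $Z=X+\sigma\xi$.

For a finite measure $\mu$, let $\mu^z(dy)\propto\gamma_\sigma(z-y)\mu(dy)$ be the posterior and let $a_\mu(z,\sigma)$ be its mean. The denoiser $a=a_P$ determines the score of $X_t$, which equals $(e^{-t}a(e^tx,\sigma)-x)/(1-e^{-2t})$ at $x$.

**Noise grid.** Let $m=\lceil\mathfrak r^{-2}\rceil$, and let $K$ be the largest integer with $n2^{-(K+1)/2}\ge\varepsilon$. Define

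$$\theta_j=n^{-2}2^{j/m},\qquad\sigma_j=\theta_j^{-1/2},\qquad\Delta_j=\theta_{j+1}-\theta_j .$$

Let $\nu$ be uniform on $\{\sigma_j:0\le j<(K+1)m\}\subset[\varepsilon,n]$.

**Network class.** We observe $2n$ independent points $Y_1,\dots,Y_n,X_1,\dots,X_n$ from $P$. Let $\mathbf Y\in\mathbb R^{D\times n}$ have columns $Y_i$. The class $\mathcal F$ consists of the maps

$$f(z,\sigma)=\Pi_{B(0,\Lambda)}\Big(\mathbf Y\,\phi\big(\Pi_{[-n^2,n^2]^n}\mathbf Y^\top z,\ \sigma\big)\Big).$$

Here $\phi:\mathbb R^{n+1}\to\mathbb R^n$ is any ReLU network with

- depth at most $\ell^{C_*}$,
- hidden widths and number of nonzero parameters at most $\ell^{C_*}h^{-d}$,
- parameters bounded by $\exp(\ell^{C_*})$.

The constant $C_*=C_*(\beta,d)$ is fixed in Theorem 3.2.

**Training.** For a function $F(x,z,\sigma)$, set

$$\mathsf E_nF=\frac1n\sum_{i=1}^n\int\mathbb E_\xi F(X_i,X_i+\sigma\xi,\sigma)\,\nu(d\sigma).$$

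Let $\mathsf E$ be the population version, and put $\|v\|_q=(\mathsf E|v|^q)^{1/q}$. The ordinary denoising estimator is

$$\hat f_2\in\arg\min_{f\in\mathcal F}\mathsf E_n|f-X|^2 .\tag{1}$$

The normalized denoising estimator is

$$\hat f_1\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}T_n(f,f'),\qquad T_n(f,f')=\mathsf E_n\frac{|f-X|^2-|f'-X|^2}{|f-f'|\vee\mathfrak r}.\tag{2}$$

Without its denominator, (2) would reduce to (1). Using pairwise comparisons to gain robustness in $L^1$ is a classical idea [2, 20]. Both criteria are continuous on a compact parameter set, so measurable minimizers exist.

**Generating samples.** Given $f$, draw $j_0$ uniformly from $\{0,\dots,m-1\}$. Put $j_k=j_0+km$ and $s_k=\sigma_{j_k}$. Start from $U_{j_0}\sim\mathcal N(0,\theta_{j_0}I_D)$ and $G_0=0$, and write $f_j=f(U_j/\theta_j,\sigma_j)$. For $k=0,\dots,K-1$, let $B_k=B(G_k,\ell s_k)$ and compute, with fresh Gaussian vectors $\xi_j$,

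$$U_{j+1}=U_j+\Delta_j\Pi_{B_k}f_j+\sqrt{\Delta_j}\,\xi_j\quad(j_k\le j<j_{k+1}),\qquad G_{k+1}=\Pi_{B_k}f_{j_{k+1}} .\tag{3}$$

The output is $G_K$, and its law is denoted $\hat P_f$. Up to rescaling, the update of $U$ is the ancestral step of [9] with a clipped prediction.

### 2.3 Manifold hypothesis

**Definition 2.1.** For $q\in\{1,2\}$, the class $\mathcal P_q(\Lambda)$ consists of the probability measures

$$P=\sum_{i=1}^I(g_i)_\#\big(p_i(u)\,du\big),\qquad I\le\Lambda,$$

where $g_i:[0,1]^d\to\mathbb R^D$ and $p_i:[0,1]^d\to[0,\infty)$ satisfy:

- $\|g_i\|_{C^{\beta+1}}\le\Lambda$ and $\|p_i^{1/q}\|_{C^\beta}\le\Lambda$;
- $V_ig_i(u)=u+v_i$ for some $v_i\in\mathbb R^d$ and some linear map $V_i:\mathbb R^D\to\mathbb R^d$ with $|V_i|\le\Lambda$.

The second condition says that each piece is a graph. The estimators use only the data and $(\beta,d,\Lambda)$.

**Lemma 2.2.** *Let $P$ have a $C^\beta$ density $p_0$ on a compact $d$-dimensional $C^{\beta+1}$ submanifold $\mathcal M\ni0$ without boundary. Then $P\in\mathcal P_1(\Lambda)$ for some $\Lambda$. If $p_0\ge p_{\min}>0$, then also $P\in\mathcal P_2(\Lambda)$ for some $\Lambda$.*

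*In the setting of [7], one can take respectively*

$$\Lambda=\big(\Gamma B_0(1+\operatorname{diam}\mathcal M)\big)^C,\qquad\Lambda=\big(\Gamma B_0(1+\operatorname{diam}\mathcal M)/p_{\min}\big)^C .$$

*Here $\Gamma$ is the geometry envelope of [7], read in Euclidean norm as in the examples there, and $B_0\ge1$ is the Hölder radius of $p_0$ in the projection charts.*

*Proof.* Take finitely many inverse tangent-projection charts $g_i$, defined on boxes whose interiors parametrize an open cover of $\mathcal M$. Rescale each box to $[0,1]^d$. The rescaled projections are the maps $V_i$. Take a subordinate partition of unity $(\rho_i)$ and set

$$\chi_i=\frac{\rho_i}{(\sum_j\rho_j^2)^{1/2}},\qquad p_i=\big((\chi_i^2p_0)\circ g_i\big)\det(\nabla g_i^\top\nabla g_i)^{1/2}.$$

We have $\sum_j\rho_j^2\ge1/I$, and the Jacobian factor is at least $|V_i|^{-d}$. The claims follow from the product and chain rules. Indeed, $\Gamma$ bounds the number of charts, the inverse box sizes, and the relevant derivatives of the charts, cutoffs and transition maps. ∎

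One arranges $0\in\mathcal M$ by subtracting one extra observation from the data. If $\mathcal M$ is connected, its diameter is at most $\Gamma^C$. Otherwise some dependence on the diameter is unavoidable, because the masses of the components must be estimated.

## 3 Score Approximation on Manifolds

### 3.1 Posterior localization

Let $P\in\mathcal P_q(\Lambda)$. Since the $g_i$ are Lipschitz, $\operatorname{supp}P$ can be partitioned into

$$N(t)\lessapprox1+t^{-d}\tag{4}$$

Borel sets of diameter at most $t$. Call a set $\mathcal S\subset B(0,2\Lambda)$ *thin* if, for every $t\le1$, it is covered by $(n/t)^C$ balls of radius $t$.

For $z=x+\sigma\xi$, the posterior satisfies $\mu^z\propto e^\psi\mu$, where

$$\psi(y)=\frac{\langle\xi,y-x\rangle}{\sigma}-\frac{|y-x|^2}{2\sigma^2}.$$

The following lemma is a variant of the bounds in [1].

**Lemma 3.1.** *Let $\mathcal S$ be thin. There are $L=C\sqrt{\log n}$ and an event for $\xi$, of probability at least $1-n^{-20}$, on which the following hold for all $x\in\mathcal S$ and $\sigma\ge1/n$.*

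*(i) For all $y\in\mathcal S$,*

$$-\frac{|y-x|^2}{\sigma^2}-2L^2\le\psi(y)\le-\frac{|y-x|^2}{4\sigma^2}+2L^2 .$$

*(ii) Let $\mu\ne0$ be a finite measure on $\mathcal S$ with $\mu(B(x,b))\ge e^{-H}\mu(\mathcal S)$. Put $t=2b+C\sigma\sqrt{H+\log n}$. Then $\mu^z(B(x,t))\ge1-n^{-20}$ and $|a_\mu(z,\sigma)-x|\le t+\sigma$.*

Fix $\sigma\ge1/n$. By (4), $P(B(X,\sigma))\ge n^{-C}$ except with probability $n^{-20}$. Hence, for some $R=C\sqrt{\log n}\ge1$,

$$\Pr\big(|a(Z,\sigma)-X|>R\sigma\big)\le2n^{-20}.\tag{5}$$

### 3.2 One network for all noise levels

**Theorem 3.2.** *If $C_*$ is large enough, then for $q\in\{1,2\}$ and $P\in\mathcal P_q(\Lambda)$,*

$$\mathbb E_{\mathbf Y}\min_{f\in\mathcal F}\|f-a\|_q^q\lessapprox\mathfrak r^q .$$

The proof is in Appendix B. For $q=1$, it rests on a dichotomy. Cells on which the density is $\lessapprox h^\beta$ have total mass $\lessapprox h^\beta$, and moving this mass by a distance $h$ costs only $\lessapprox\varepsilon$. Every other cell contains enough well-placed observations for stable interpolation.

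## 4 Score Estimation on Manifolds

We measure the error of a denoiser by

$$\mathcal E(f)=\mathsf E\big[\,|f-a|\wedge\sigma\,\big].$$

**Theorem 4.1.** *For $q\in\{1,2\}$ and $P\in\mathcal P_q(\Lambda)$, we have $\mathbb E\,\mathcal E(\hat f_q)\lessapprox\mathfrak r$.*

On $\mathcal P_1$, the analogous statement for the squared error is false.

**Proposition 4.2.** *Let $D=d$, and let $\Lambda$ and $n$ exceed constants depending on $(\beta,d)$. Every estimator $\hat f$ based on $2n$ observations satisfies*

$$\sup_{P\in\mathcal P_1(\Lambda)}\mathbb E\|\hat f-a\|_2^2\ge c\,n^{-(\beta+2)/(\beta+d)}(\log n)^{-d-1}.$$

For $d\ge3$, this exceeds $\mathfrak r^2$ by a power of $n$, because

$$(\beta+2)(d+2\beta)-2(\beta+1)(\beta+d)=\beta(2-d)<0 .$$

The proof uses one octave of small noise levels and applies equally with $d\sigma/\sigma$ in place of $\nu$. On that octave, the resulting loss is comparable to the variance-weighted score loss of [1]. Niles-Weed and Berthet [13] found a related effect of vanishing densities on $\mathsf W_p$ rates. Both results of this section are proved in Appendix C.

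## 5 Distribution Estimation in $\mathsf W_1$ Distance

**Theorem 5.1.** *Let $P\in\mathcal P_q(\Lambda)$. For every Borel map $f$ with values in $B(0,\Lambda)$,*

$$\mathsf W_1(P,\hat P_f)\lessapprox\mathcal E(f)+\mathfrak r .$$

The proof is in Appendix D. The bound includes the initialization, discretization and early-stopping errors.

**Theorem 5.2 (Main result).** *Let $\beta>0$ and $d\ge1$. There is $C=C(\beta,d)$ such that, for all $D$, $\Lambda\ge2$, $n\ge3$ and $q\in\{1,2\}$,*

$$\sup_{P\in\mathcal P_q(\Lambda)}\mathbb E\,\mathsf W_1\big(P,\hat P_{\hat f_q}\big)\le(\Lambda\log n)^C\Big(n^{-\frac{\beta+1}{d+2\beta}}\vee n^{-\frac12}\Big).$$

*The network has at most $(\Lambda\log n)^Cn^{d/(d+2\beta)}$ nonzero trained parameters and uses at most that many columns of $\mathbf Y$. The sampler takes at most $C\mathfrak r^{-2}\log n$ steps.*

*Proof.* Apply Theorem 5.1 conditionally on the data, and then Theorem 4.1. The size bounds follow from the definitions of $\mathcal F$, $m$ and $K$. ∎

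By Lemma 2.2, the case $q=2$ covers the laws considered in [7], with no factor $D^{O_\beta(d)}$ and no small-noise conditions. The case $q=1$ also removes $p_{\min}$. For fixed large $\Lambda$ and $D>d$, the rate is optimal up to logarithms, since a minimax lower bound of order $\mathfrak r$ holds already for positive $\beta$-Hölder densities on a known sphere [18, Theorem 1].

## 6 Conclusion

An SGM with a single network can attain the intrinsic minimax $\mathsf W_1$ rate, up to logarithms, in every ambient dimension and without a lower bound on the density or the reach. As in [7], we assume exact optimization and exact integration over the training noise. We do not know whether the ordinary estimator (1) attains this rate on all of $\mathcal P_1$, or whether the clipping in (3) can be omitted.

## References

1. I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, revised version.
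2. Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probab. Theory Relat. Fields*, 2021.
3. T. Bonis, T. M. Pham Ngoc, V. C. Tran. Optimal score function estimation via derivative constraints. arXiv:2606.19084.
4. S. Chakraborty, Q. Berthet, P. L. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
5. V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Relat. Fields*, 2022.
6. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
7. G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
8. Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
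9. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
10. W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
11. N. Mimikos-Stamatopoulos, B. J. Zhang, M. A. Katsoulakis. Score-based generative models are provably robust: an uncertainty quantification perspective. *NeurIPS*, 2024.
12. X. Mu et al. Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894.
13. J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.
14. K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
15. P. Potaptchik, I. Azangulov, G. Deligiannidis. Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046.
16. Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
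17. T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *ICLR*, 2019.
18. R. Tang, Y. Yang. Minimax rate of distribution estimation on unknown submanifold under adversarial losses. arXiv:2202.09030; *Ann. Statist.*, 2023.
19. R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. *AISTATS*, 2024.
20. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
21. K. Zhang, H. Yin, F. Liang, J. Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. *ICML*, 2024.
22. Z. Zhang, K. Huang, T. Zhao, M. Wang, M. Chen. Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645.
23. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.

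## Appendix A. Localization and Gaussian Smoothing

### A.1 Proof of Lemma 3.1

For $i\ge0$, take a $2^{-i}/n$-net $\mathcal N_i\subset\mathcal S$ of cardinality at most $(2^in)^C$. By Gaussian tails and a union bound, with probability at least $1-n^{-20}$,

$$|\langle\xi,y-y'\rangle|\le C\sqrt{i+\log n}\,|y-y'|\quad\text{for all }i\text{ and all }y,y'\in\mathcal N_i\cup\mathcal N_{i+1}.$$

Summing along successive net approximations of $x,y\in\mathcal S$ gives, with $L\ge1$,

$$|\langle\xi,y-x\rangle|\le L(|y-x|+1/n).\tag{6}$$

For $\rho=|y-x|/\sigma$, it follows that $|\psi(y)+\rho^2/2|\le L(\rho+1)\le\rho^2/4+2L^2$. This proves (i).

By (i), the posterior mass outside $B(x,t)$ is at most

$$\exp\Big(-\frac{t^2}{4\sigma^2}+\frac{b^2}{\sigma^2}+4L^2+H\Big)\le n^{-20}.$$

That part contributes at most $4\Lambda n^{-20}\le\sigma$ to $|a_\mu-x|$. This proves (ii). ∎

### A.2 Divergences after smoothing

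For probability measures $\mu,\mu'$, put

$$\mathsf D_q(\mu,\mu')=\Big(\int\big|(d\mu)^{1/q}-(d\mu')^{1/q}\big|^q\Big)^{1/q}.$$

This is the $L^1$ distance for $q=1$ and the Hellinger distance for $q=2$. We use the standard facts that $\mathsf{TV}\le\mathsf D_q\le\sqrt{\chi^2}$, and that $\mathsf D_q^q$ is jointly convex and decreases under Markov kernels. Direct Gaussian computations give

$$\mathsf D_q\big(\gamma_s(\cdot-x),\gamma_s(\cdot-y)\big)\le\frac{|x-y|}s,\qquad\int\frac{\gamma_s(z-x)\gamma_s(z-y)}{\gamma_s(z-w)}\,dz=e^{\langle x-w,y-w\rangle/s^2}.\tag{7}$$

**Lemma A.1.** *(i) If $\mu,\mu'$ are supported on a common set of diameter at most $\delta$, then*

$$\mathsf D_q(\mu*\gamma_s,\mu'*\gamma_s)\le3(\delta/s)\,\mathsf D_q(\mu,\mu').$$

*(ii) Let $\tau(z)=\mathsf{TV}(\mu^z*\gamma_\sigma,\mu'^z*\gamma_\sigma)$ and $s=\sigma/\sqrt2$. Then*

$$\|\tau\|_{L^q(\mu*\gamma_\sigma)}\le2\,\mathsf D_q(\mu*\gamma_s,\mu'*\gamma_s).$$

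Part (ii) will serve as a dimension-free substitute for the inequality of [10] between posterior means and Hellinger distance.

*Proof.* (i) For $\delta>s$, use data processing. For $\delta\le s$, write $\mu-\mu'=t(\mu_+-\mu_-)$, where $t=\mathsf{TV}(\mu,\mu')$ and $\mu_\pm$ are probability measures on the same set. Convexity of $(u,v)\mapsto u^2/v$ and (7) bound the $\chi^2$ divergence of the smoothed laws by

$$t^2\sup_{x,y,w}\int\frac{(\gamma_s(z-x)-\gamma_s(z-y))^2}{\gamma_s(z-w)}\,dz\le4t^2\sinh(\delta^2/s^2)\le5t^2\delta^2/s^2,$$

where $x,y,w$ range over that set.

(ii) Add the noise in two independent halves: $Z'=X+s\xi_1$ and $Z=Z'+s\xi_2$. If $X\sim\mu$, then given $Z=z$ the vector $2Z'-z$ has law $\mu^z*\gamma_\sigma$. Hence $\tau(z)$ is at most the $\mathsf D_q$ distance between the two conditional laws of $Z'$.

Let $p,p'$ denote densities under $\mu,\mu'$. By the triangle inequality in $L^q(dz\,dz')$, the norm of

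$$p(z)^{1/q}\big(p(z'|z)^{1/q}-p'(z'|z)^{1/q}\big)$$

is at most the $\mathsf D_q$ distance between the joint laws plus that between the laws of $Z$. By data processing, each is at most the distance between the laws of $Z'$. ∎

## Appendix B. Score Approximation

We prove Theorem 3.2. Split each copy of $[0,1]^d$ into cubes $\square_\alpha$ of side $h$, called cells. There are at most $\Lambda h^{-d}\le n$ cells.

Within a cell, we drop the index $i$ from $g_i,p_i,V_i,v_i$. We write $w=p^{1/q}$, $\pi_\alpha=\int_{\square_\alpha}p$ and $M_\alpha=\max_{\square_\alpha}w$. A cell is *heavy* if $M_\alpha\ge\ell^2h^\beta$, and *light* otherwise. We realize each draw from $P$ as $g(u)$, with a latent cell $\alpha$ and a latent point $u\in\square_\alpha$. Latent variables are used only to show that a good network exists.

### B.1 A surrogate law built from the held-out sample

*Step 1: approximate the density on heavy cells.* Adding a constant to a Taylor polynomial of $w$ gives a polynomial $t_\alpha$ of degree less than $k:=\lceil\beta\rceil$ with

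$$w+h^\beta\le t_\alpha\le w+C\Lambda h^\beta\le w+M_\alpha/4\quad\text{on }\square_\alpha .$$

By equivalence of norms on polynomials, $|\nabla t_\alpha|\le CM_\alpha/h$ on the cell. Since $t_\alpha\ge M_\alpha$ somewhere, there is a subcube of side $ch$ on which $t_\alpha\ge3M_\alpha/4$. On this subcube, $w\ge M_\alpha/2$.

Using norms in $L^q(\square_\alpha)$, put $\kappa_\alpha=\|w\|/\|t_\alpha\|\in[c,1]$ and $\tilde p_\alpha=(\kappa_\alpha t_\alpha)^q$. Since $\|t_\alpha-\kappa_\alpha t_\alpha\|=\|t_\alpha\|-\|w\|\le\|t_\alpha-w\|$, we have

$$\int_{\square_\alpha}\tilde p_\alpha=\pi_\alpha,\qquad\int_{\square_\alpha}\big|p^{1/q}-\tilde p_\alpha^{1/q}\big|^q\lessapprox h^{q\beta+d},\qquad\tilde p_\alpha\ge ch^{q\beta}.\tag{8}$$

*Step 2: interpolate the observations.* Let $k_0=\binom{d+k}d$. Fix $k_0$ interior points of the unit cube that are unisolvent for polynomials of degree at most $k$. By continuity, they have fixed neighborhoods such that any choice of one point from each is unisolvent, with uniformly bounded Lagrange coefficients.

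Rescale these neighborhoods into the subcube from Step 1. Each then has probability at least $ch^dM_\alpha^q\ge c\ell^2/n$. Let $\mathcal A$ be the event that, in every heavy cell, each neighborhood contains the latent point of some $Y_i$. Then $\Pr(\mathcal A^c)\le Cne^{-c\ell^2}\le n^{-20}$.

On $\mathcal A$, choose such observations $Y_{\alpha l}=g(u_{\alpha l})$. Their Lagrange polynomials satisfy $|\mathsf L_{\alpha l}|+h|\nabla\mathsf L_{\alpha l}|\le C$ on $\square_\alpha$. Define

$$\tilde g_\alpha(u)=\sum_{l=1}^{k_0}\mathsf L_{\alpha l}(u)\,Y_{\alpha l}.$$

Interpolation reproduces the degree-$k$ Taylor polynomial of $g$, which is within $C\Lambda\varepsilon$ of $g$ on the cell. It also reproduces affine maps. Hence there is $\lambda\ge1$, with $\lambda\lessapprox1$, such that on $\square_\alpha$

$$|\tilde g_\alpha-g|\le\lambda\varepsilon,\qquad\operatorname{Lip}(\tilde g_\alpha)\le\lambda,\qquad V\tilde g_\alpha(u)=u+v.\tag{9}$$

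*Step 3: collapse the light cells.* On a light cell, let $\tilde g_\alpha\equiv y_\alpha$, where $y_\alpha$ is a point of $\{Y_i\}$ nearest to the image of the cell's center. Define the probability measure

$$Q=\sum_{\alpha\text{ heavy}}(\tilde g_\alpha)_\#\big(\tilde p_\alpha\mathbf 1_{\square_\alpha}du\big)+\sum_{\alpha\text{ light}}\pi_\alpha\delta_{y_\alpha}.$$

For a fresh draw $X=g(u)$ from cell $\alpha$, put $\tilde X=\tilde g_\alpha(u)$. Averaging over this draw only, define $\Theta$ by

$$\Theta^q=\mathbb E_X\big[|X-\tilde X|^q+h^q\mathbf 1\{\alpha\text{ light}\}\big].$$

**Lemma B.1.** *We have $\mathbb E[\Theta^q\mathbf 1_{\mathcal A}]\lessapprox\mathfrak r^q$. On $\mathcal A$, for every $s>0$,*

$$\mathsf D_q(P*\gamma_s,Q*\gamma_s)\lessapprox(\Theta+\varepsilon)/s .$$

*Proof.* Heavy cells contribute $\lessapprox\varepsilon^q$ to $\Theta^q$. Light cells have total mass $\lessapprox h^{q\beta}$. On them, $|X-\tilde X|\le C\Lambda h+\delta$, where $\delta=\min_i|X-Y_i|$.

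Summing over the sets $A$ of the partition in (4) gives

$$\Pr(\delta>t)\le\sum_AP(A)(1-P(A))^n\le N(t)/n .$$

A dyadic sum over $t\in[h,2\Lambda]$ yields $\mathbb E[\delta^q\mathbf 1\{\delta>h\}]\lessapprox(1+h^{q-d})/n\lessapprox\mathfrak r^q$. This proves the first claim.

Let $\tilde P$ be the law of $\tilde X$. By convexity and (7), $\mathsf D_q(P*\gamma_s,\tilde P*\gamma_s)\le\Theta/s$.

The laws $\tilde P$ and $Q$ are mixtures over cells with the same weights $\pi_\alpha$, and their light components agree. The two components of a heavy cell are supported on $\tilde g_\alpha(\square_\alpha)$, whose diameter is $\lessapprox h$. Convexity, Lemma A.1(i), data processing and (8) give

$$\mathsf D_q^q(\tilde P*\gamma_s,Q*\gamma_s)\lessapprox(h/s)^q\sum_{\alpha\text{ heavy}}h^{q\beta+d}\lessapprox(\varepsilon/s)^q .\qquad∎$$

### B.2 Quadrature on moving windows

Fix the held-out sample and its latent variables, on the event $\mathcal A$. The set

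$$\mathcal S=\{0\}\cup\operatorname{supp}P\cup\bigcup_\alpha\tilde g_\alpha(\square_\alpha)$$

is thin, with constants depending only on $(\beta,d)$.

For a heavy cell, let $\mathbf Y_\alpha$ have columns $Y_{\alpha l}$. Let $\Pi_\alpha$ be the orthogonal projection onto the span of its left singular vectors with singular value at least $1/n$. Define

$$\hat u_\alpha(z)=V\Pi_\alpha z-v .$$

By the singular value decomposition, this is an affine function of $\mathbf Y_\alpha^\top z$ with coefficients at most $n^C$. Also $|(I-\Pi_\alpha)\tilde g_\alpha|\le C/n$ on the cell. Hence (9) gives

$$|\hat u_\alpha(z)-u|\le\Lambda\big(|\Pi_\alpha(z-\tilde g_\alpha(u))|+C/n\big),\qquad u\in\square_\alpha .\tag{10}$$

Fix $\sigma\in[\varepsilon,n]$. Call a fresh draw $(X,\xi)$ *typical* if:

- the event of Lemma 3.1, on which (6) holds, occurs for $\mathcal S$;
- $|\Pi_\alpha\xi|\le L$ for every heavy cell;
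- $P(B(X,\sigma))\ge n^{-C}$ and $Q(B(\tilde X,\sigma))\ge n^{-C}$.

With suitable constants, a draw is atypical with probability at most $n^{-19}$. For the second condition, note that $\Pi_\alpha$ has rank at most $k_0$. The bound for $Q$ holds on heavy cells by (8) and (9), and on light cells whenever $\pi_\alpha\ge n^{-22}$.

Call a draw *near* if $|X-\tilde X|\le\lambda\sigma$. Every draw from a heavy cell is near. For a typical near draw, Lemma 3.1(i) with $x=X$ gives

$$\int e^\psi dQ\ge e^{-H},\qquad H:=(\lambda+1)^2+2L^2+C\log n .\tag{11}$$

Set

$$\eta=n^{-10}e^{-H-2L^2},\qquad\rho=2\sqrt{\log(1/\eta)},\qquad\omega=\Lambda(\rho+L+C).$$

For a heavy cell, form the box with center $\hat u_\alpha(z)$ and half-width $\omega\sigma$. Clip its endpoints coordinatewise to $\square_\alpha$, and call the resulting, possibly degenerate, box $W_\alpha(z)$. By (10), for a typical draw,

$$W_\alpha(Z)\supset\{u\in\square_\alpha:|\tilde g_\alpha(u)-X|\le\rho\sigma\}.\tag{12}$$

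On $W_\alpha(z)$, take the tensor Gauss–Legendre rule with $N^d$ nodes $u'_{\alpha j}$ and positive weights $b_j$ summing to one. It averages polynomials of degree less than $2N$ exactly. Define

$$\hat Q_z=\sum_{\alpha\text{ heavy}}\sum_j\big(\operatorname{vol}(W_\alpha)\,b_j\,\tilde p_\alpha(u'_{\alpha j})+\eta\big)\,\delta_{\tilde g_\alpha(u'_{\alpha j})}+\sum_{\alpha\text{ light}}(\pi_\alpha+\eta)\,\delta_{y_\alpha},$$

and let $\hat a(z,\sigma)=a_{\hat Q_z}(z,\sigma)$.

**Lemma B.2.** *There is $N\lessapprox1$ such that, for every $\sigma\in[\varepsilon,n]$ and every typical draw:*

*(i) $|\hat a(Z,\sigma)-X|\lessapprox\sigma+h+|X-\tilde X|$;*

*(ii) if the draw is near, then $|\hat a(Z,\sigma)-a_Q(Z,\sigma)|\le1/n$.*

*Proof.* For $k<N\lessapprox1$, the measure $\hat Q_Z$ has at most $n$ atoms and total mass at most $2$. The cell of $X$ supplies an atom of mass at least $\eta$ within distance $\sqrt d\lambda h+|X-\tilde X|$ of $X$. Lemma 3.1(ii) holds for all measures simultaneously, so it gives (i).

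For (ii), we compare the integrals of $e^\psi$ and $ye^\psi$ under $Q$ and $\hat Q_Z$. By Lemma 3.1(i), $e^\psi\le e^{2L^2}$ on $\mathcal S$, and $e^\psi\le n^{-10}e^{-H}$ on $\mathcal S\setminus B(X,\rho\sigma)$. The integral of $e^\psi$ has four sources of error.

1. The added masses $\eta$ contribute at most $n^{-9}e^{-H}$.

2. By (12), the parts of heavy cells outside their windows contribute at most $n^{-10}e^{-H}$.

3. Windows whose images miss $B(X,\rho\sigma)$ contribute at most $n^{-10}e^{-H}$ in total, both to the integral and to its quadrature.

4. The image of any other window lies within distance $\lessapprox\sigma$ of $X$. On such a window, $\psi\circ\tilde g_\alpha$ is a polynomial of degree at most $2k$. By Lemma 3.1(i), it is bounded in absolute value by some $H'\lessapprox1$. Truncate the exponential series at order $N'=\lceil C(H'+H+\log n)\rceil$. The error is at most $e^{H'}(eH'/N')^{N'}\le n^{-10}e^{-H}$. With $N=k(N'+2)$, the rule integrates the truncated series exactly against both $\tilde p_\alpha$ and $\tilde g_\alpha\tilde p_\alpha$. These windows therefore contribute an error of at most $2n^{-10}e^{-H}$.

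The total error is at most $2n^{-9}e^{-H}$. For $ye^\psi$, it is at most $2\Lambda$ times this. Dividing and using (11) proves (ii). ∎

### B.3 Network realization

We use the following facts from [14, Lemmas F.6, F.7, F.12]. Let $B\ge2$ and $0<\delta\le1/2$. Multiplication on $[-B,B]^2$, the reciprocal on $[1/B,B]$, and $e^{-t}$ on $[0,\infty)$ each have ReLU approximations with uniform error $\delta$. Their depth, number of nonzero parameters and log parameter bound are polynomial in $\log(B/\delta)$.

Consider a circuit with $s$ gates, depth $T$, and all values bounded by $B$. Suppose each gate is a constant, the sum, product or maximum of two numbers, $t\mapsto e^{t\wedge0}$, or $t\mapsto1/(t\vee B^{-1})$. Each gate is $B^C$-Lipschitz on inputs bounded by $2B$.

Replace every gate by a network with accuracy $B^{-C'T}$, where $C'$ is large. Induction on the depth shows that all values are then computed within $1/B$. Values are carried across layers by the identity $t=t_+-(-t)_+$. The resulting network has depth and log parameter bound at most $(T\log B)^C$, and at most $s(T\log B)^C$ hidden units and nonzero parameters.

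We now write $\hat a$ as $\mathbf Y$ times the output of such a circuit, with inputs $(\mathbf Y^\top z,\sigma)\in[-n^2,n^2]^n\times[\varepsilon,n]$. Each atom $y$ of $\hat Q_z$ is a linear combination of at most $k_0$ columns of $\mathbf Y$. A constant number of gates computes its coefficients, its mass $m_y$, and its logit

$$\Psi_y=\big(\langle z,y\rangle-|y|^2/2\big)/\sigma^2 .$$

Here the inner products between columns are stored as constants. With $\Psi^*=\max_y\Psi_y$,

$$\hat a=\frac{\sum_ym_ye^{\Psi_y-\Psi^*}\,y}{\sum_ym_ye^{\Psi_y-\Psi^*}},$$

and the denominator is always at least $\eta$. A similar softmax realization appears in [12].

Compute the maximum and the sums by binary trees, summing the coefficients of each column separately. The circuit has $\lessapprox h^{-d}$ gates, depth at most $C\log n$, and values bounded by some $B=\exp(\ell^C)\ge n^3$.

For a typical draw, (6) gives $|\langle Y_i,Z\rangle|\le\Lambda^2+nL(\Lambda+1)\le n^2$, so the input clipping is inactive. Also $a\in B(0,\Lambda)$, so the output projection cannot increase the distance to $a$. Thus, for $C_*$ large, there is $f^\circ\in\mathcal F$ such that

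$$|f^\circ-a|\le|\hat a-a|+1/n\quad\text{for every }\sigma\in[\varepsilon,n]\text{ and every typical draw}.\tag{13}$$

### B.4 Proof of Theorem 3.2

Work on $\mathcal A$ and fix $\sigma$.

Consider first a typical near draw. By Lemma 3.1(ii), both $P^Z$ and $Q^Z$ give mass at least $1-n^{-20}$ to a ball $B(X,t)$ with $t\lessapprox\sigma$. For a unit vector $e$, truncate the function $y\mapsto\langle e,y-X\rangle$ at $\pm(t+\sigma\log n)$. This changes its mean under each of $P^Z*\gamma_\sigma$ and $Q^Z*\gamma_\sigma$ by at most $1/n$. Taking the supremum over $e$ gives

$$|a_Q-a|\lessapprox\sigma\tau(Z)+1/n,$$

where $\tau$ is defined in Lemma A.1(ii) with $\mu=P$ and $\mu'=Q$. By (13) and Lemma B.2(ii), the same bound holds for $|f^\circ-a|$.

A typical draw that is not near comes from a light cell and satisfies $\sigma\le|X-\tilde X|$. For such a draw, (13) and Lemmas 3.1(ii) and B.2(i) give $|f^\circ-a|\lessapprox h+|X-\tilde X|$.

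For atypical draws, the error is at most $2\Lambda$.

Lemmas A.1(ii) and B.1 now bound the $L^q$ error at every level $\sigma$ by $\lessapprox\Theta+\varepsilon$. Integrate over $\nu$, use $f=0$ on $\mathcal A^c$, and apply the first claim of Lemma B.1. ∎

## Appendix C. Score Estimation

In C.1 and C.2 we condition on $\mathbf Y$. Consider ReLU networks of depth $T$ and width $W$, with $S$ nonzero parameters bounded by $B\ge1$. On the unit cube, they have a sup-norm $\delta$-net of log cardinality at most $CST\log(T(W+1)B/\delta)$ [17, Lemma 3].

Our networks have width at most $n+1$. Projections are 1-Lipschitz, and $|\mathbf Yy|\le n\Lambda\|y\|_\infty$. After rescaling the inputs, it follows that $\mathcal F$ has a sup-norm $n^{-4}$-net of log cardinality $\lessapprox h^{-d}$.

### C.1 A uniform deviation bound

Put $b_\sigma=R\sigma\wedge2\Lambda$.

**Lemma C.1.** *Let $F(x,z,\sigma)$ be a fixed Borel function with values in a Euclidean space and $|F|\le b_\sigma$. Let $\mathcal V$ be a class of bounded Borel functions $v(z,\sigma)$ with values in the same space. Suppose that $|v|\lessapprox h+\mathfrak r$ whenever $\sigma<h$, and that $\mathcal V$ contains a sup-norm $n^{-3}$-net of log cardinality $\lessapprox h^{-d}$. Then*

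$$\mathbb E\sup_{v\in\mathcal V}\Big(|(\mathsf E_n-\mathsf E)\langle v,F\rangle|-\tfrac18\|v\|_2^2\Big)_+\lessapprox\mathfrak r^2 .$$

*Proof. Step 1: levels $\sigma\ge h$.* We adapt the $\chi^2$ calculation for smoothed empirical measures in [8]. Let $p_\sigma=P*\gamma_\sigma$ and

$$\Xi_\sigma(z)=\frac1n\sum_iF(X_i,z,\sigma)\gamma_\sigma(z-X_i)-\mathbb E\big[F(X,z,\sigma)\gamma_\sigma(z-X)\big].$$

For every $v$, the deviation at level $\sigma$ satisfies

$$\Big|\int\langle v,\Xi_\sigma\rangle\,dz\Big|\le\frac18\int|v|^2p_\sigma\,dz+2\int\frac{|\Xi_\sigma|^2}{p_\sigma}\,dz .$$

Let $A$ be a set of positive mass in the partition (4) at scale $\sigma$. By Jensen's inequality,

$$\frac1{p_\sigma(z)}\le\frac1{P(A)^2}\int_A\frac{P(dw)}{\gamma_\sigma(z-w)} .$$

So (7) gives $\int\gamma_\sigma(z-x)^2/p_\sigma(z)\,dz\le e/P(A)$ for $x\in A$. By independence of the $X_i$,

$$\mathbb E\int\frac{|\Xi_\sigma|^2}{p_\sigma}\,dz\le\frac{e\,b_\sigma^2N(\sigma)}n\lessapprox\frac{1+h^{2-d}}n\lessapprox\mathfrak r^2 .$$

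*Step 2: levels $\sigma<h$.* Define

$$J_v(x)=\int_{\sigma<h}\mathbb E_\xi\big\langle v(x+\sigma\xi,\sigma),F(x,x+\sigma\xi,\sigma)\big\rangle\,\nu(d\sigma).$$

Then $|J_v|\lessapprox h(h+\mathfrak r)$ and $\mathbb EJ_v(X)^2\le(Rh)^2\|v\mathbf 1_{\sigma<h}\|_2^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, the empirical mean of $J_v$ differs from its expectation by at most

$$\tfrac1{16}\|v\mathbf 1_{\sigma<h}\|_2^2+\ell^Ch(h+\mathfrak r)\,t/n .$$

Take a union bound over the net and integrate in $t$. Passing from the net to $\mathcal V$ replaces $1/16$ by $1/8$ and adds at most $n^{-2}$. The expected remainder is $\lessapprox h^{1-d}(h+\mathfrak r)/n+n^{-2}\lessapprox\mathfrak r^2$. Adding the two ranges proves the lemma. ∎

### C.2 Proof of Theorem 4.1

Let $f^\circ$ minimize $\|f-a\|_q$ over $\mathcal F$. By Theorem 3.2, it suffices to show that, given $\mathbf Y$,

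$$\mathbb E\,\mathcal E(\hat f_q)\lessapprox\|f^\circ-a\|_q+\mathfrak r .\tag{14}$$

Put $\zeta=X-a$ and $\bar\zeta=\Pi_{B(0,b_\sigma)}\zeta$. By (5), $\zeta\ne\bar\zeta$ with probability at most $2n^{-20}$. Since $\zeta$ has mean zero given $(Z,\sigma)$,

$$|\mathsf E\langle v,\bar\zeta\rangle|\le n^{-10}\quad\text{whenever }|v(z,\sigma)|\le2\Lambda .\tag{15}$$

*Case $q=2$.* For $f\in\mathcal F$, let $e_f=\Pi_{B(0,b_\sigma)}(f-a)$. When $\zeta=\bar\zeta$, contractivity of the projection gives $|e_f-\bar\zeta|\le|f-X|$. Hence, in all cases,

$$|e_f|^2-2\langle e_f,\bar\zeta\rangle\le|f-X|^2-|a-X|^2+C\Lambda^2\mathbf 1\{\zeta\ne\bar\zeta\}.$$

Apply $\mathsf E_n$ with $f=\hat f_2$. By (1), we may replace $\hat f_2$ by $f^\circ$ on the right. The expectation of the right side is then at most $\|f^\circ-a\|_2^2+n^{-10}$.

For the left side, apply Lemma C.1 to $(v,F)=(|e_f|^2/b_\sigma,\ b_\sigma)$ and to $(v,F)=(e_f,\bar\zeta)$. Both choices of $v$ are 2-Lipschitz in $f$ and satisfy $|v|\le|e_f|\le R\sigma$. Together with (15), this bounds the left side below by $\frac58\|e_{\hat f_2}\|_2^2$ minus a remainder of expectation $\lessapprox\mathfrak r^2$. Since $|f-a|\wedge\sigma\le|e_f|$, we obtain (14).

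*Case $q=1$.* Define

$$u_f=\frac{f-f^\circ}{|f-f^\circ|\vee\mathfrak r},\qquad W=\sup_{f\in\mathcal F}\big|\mathsf E_n\langle u_f,f^\circ-X\rangle\big|.$$

Expanding the squares gives

$$T_n(f,f^\circ)=\mathsf E_n\langle u_f,f-f^\circ\rangle+2\,\mathsf E_n\langle u_f,f^\circ-X\rangle\ge\mathsf E_n(|f-f^\circ|-\mathfrak r)_+-2W .$$

Since $T_n$ is antisymmetric, $\max_fT_n(f^\circ,f)\le2W$. By (2), $T_n(\hat f_1,f^\circ)\le2W$. Therefore

$$\mathsf E_n|\hat f_1-a|\le\mathsf E_n|f^\circ-a|+\mathfrak r+4W .$$

Moreover,

$$W\le\mathsf E_n|f^\circ-a|+\mathsf E_n|\zeta-\bar\zeta|+\sup_f|\mathsf E_n\langle u_f,\bar\zeta\rangle| .$$

The function $\mathfrak ru_f=\Pi_{B(0,\mathfrak r)}(f-f^\circ)$ is bounded by $\mathfrak r$ and is 1-Lipschitz in $f$. Apply Lemma C.1 to $(\mathfrak ru_f,\bar\zeta)$ and divide by $\mathfrak r$. With (15), this bounds the expected supremum by $\lessapprox\mathfrak r$. Thus

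$$\mathbb E\,\mathsf E_n|\hat f_1-a|\lessapprox\|f^\circ-a\|_1+\mathfrak r .$$

Finally, apply Lemma C.1 with $F=b_\sigma$ and $v=\mathfrak r(|f-a|\wedge\sigma)/b_\sigma$. This $v$ is bounded by $\mathfrak r$ and is $n$-Lipschitz in $f$. We get

$$\mathbb E\sup_f\big|(\mathsf E_n-\mathsf E)(|f-a|\wedge\sigma)\big|\lessapprox\mathfrak r ,$$

and (14) follows. ∎

### C.3 Proof of Proposition 4.2

Let $b=n^{-1/(\beta+d)}$. Choose $J\asymp(b\log n)^{-d}$ points $x_j\in[1/4,1/2]^d$ at mutual distance at least $b\log n$. Fix smooth probability densities $\chi$, supported in the unit ball, and $\chi_0$, supported in $[3/4,1]^d$. Fix a unit vector $e$. For $\omega\in\{\pm1\}^J$, define

$$p_\omega(x)=\Big(1-\frac Jn\Big)\chi_0(x)+b^\beta\sum_{j=1}^J\chi\Big(\frac{x-x_j-3b\omega_je}b\Big).$$

The bumps are disjoint, and each has mass $b^{\beta+d}=1/n$. These laws lie in $\mathcal P_1(\Lambda)$, with $g$ the identity.

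Let $\sigma\in[b,2b]$ and $z\in B(x_j,b)$. Bump $j$ contributes at least $cb^{-d}/n$ to $p_\omega*\gamma_\sigma(z)$. All remaining mass contributes at most $b^{-d}e^{-c\log^2n}$. On bump $j$ we have $\omega_j\langle y-x_j,e\rangle\ge2b$. Hence, for large $n$,

$$\omega_j\langle a(z,\sigma)-x_j,e\rangle\ge b .$$

Draw $\omega$ uniformly. With probability $(1-1/n)^{2n}\ge c$, no observation comes from bump $j$. On that event, $\omega_j$ is uniform and independent of the data, so the expected squared error at $(z,\sigma)$ is at least $b^2$.

For large $n$ we have $b\ge2\varepsilon$, so $\nu([b,2b])\ge c/\log n$. Integrating over $z$ and $\sigma$ and summing over $j$ bounds the Bayes risk below by

$$\frac{cJb^2}{n\log n}\ge c\,b^{\beta+2}(\log n)^{-d-1}.\qquad∎$$

## Appendix D. $\mathsf W_1$ Distribution Estimation

### D.1 Stability under an $L^1$ change of drift

Gradient estimates for backward equations were used to transfer score errors in [11]. We need a discrete, dimension-free version.

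**Lemma D.1.** *Consider two chains with the same initial point,*

$$U_{i+1}=U_i+\Delta_ib_i(U_i)+\sqrt{\Delta_i}\,\xi_i,\qquad U'_{i+1}=U'_i+\Delta_ib'_i(U'_i)+\sqrt{\Delta_i}\,\xi_i ,$$

*for $0\le i<m$. Suppose that $\Delta_i\in[\Delta,2\Delta]$ and that all drifts are Borel with values in one ball $B(G,\varrho)$. Then*

$$\mathsf{TV}(U_m,U'_m)\le C\sum_{i=0}^{m-1}\Big(\sqrt{\frac{\Delta}{m-i}}+\Delta\varrho\Big)\,\mathbb E|b_i(U'_i)-b'_i(U'_i)| .$$

*Proof.* Subtracting a deterministic motion, we may assume $G=0$. Let $H_s$ denote convolution with $\mathcal N(0,sI)$. In every dimension, $\operatorname{Lip}(H_s\varphi)\le\|\varphi\|_\infty/\sqrt s$.

For a chain with $t$ steps and a Borel function $\varphi$ with $|\varphi|\le1$, define

$$w_{t-1}=H_{\Delta_{t-1}}\varphi,\qquad w_{i-1}=H_{\Delta_{i-1}}\big[w_i(\cdot+\Delta_ib_i(\cdot))\big].$$

Let $\lambda_t$ be the supremum of $\operatorname{Lip}(w_0)$ over all admissible steps, drifts and $\varphi$. Then $\lambda_1\le\Delta^{-1/2}$. The sequence is nonincreasing, because the last step can be absorbed into $\varphi$.

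Write $w_i(\cdot+\Delta_ib_i)=w_i+r_i$, so that $\|r_i\|_\infty\le2\Delta\varrho\lambda_{t-i}$. Iteration gives

$$w_0=H_{\Delta_0+\dots+\Delta_{t-1}}\varphi+\sum_{i=1}^{t-1}H_{\Delta_0+\dots+\Delta_{i-1}}r_i .$$

Therefore

$$\lambda_t\le(t\Delta)^{-1/2}+2\varrho\sqrt\Delta\sum_{i=1}^{t-1}\lambda_{t-i}\,i^{-1/2}.$$

Since $\sum_{i=1}^{t-1}(i(t-i))^{-1/2}\le\pi$, induction yields $\lambda_t\le2(t\Delta)^{-1/2}$ whenever $t=1$ or $4\pi\varrho\le(t\Delta)^{-1/2}$. For larger $t$, monotonicity gives $\lambda_t\le8\sqrt2\pi\varrho$. Thus $\lambda_t\le2(t\Delta)^{-1/2}+36\varrho$ for all $t$.

Now take $t=m$ and replace the drifts one step at a time:

$$\mathbb E\varphi(U'_m)-\mathbb E\varphi(U_m)=\sum_{i=0}^{m-1}\mathbb E\big[w_i(U'_i+\Delta_ib'_i(U'_i))-w_i(U'_i+\Delta_ib_i(U'_i))\big].$$

The bound $\operatorname{Lip}(w_i)\le\lambda_{m-i}$ completes the proof. ∎

### D.2 Proof of Theorem 5.1

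Condition on $j_0$. Note that $s_{k+1}=s_k/\sqrt2$, $s_0\ge\Lambda$, $s_K\le2\varepsilon$ and $K\le C\log n$. Each $G_{k+1}$ lies on the segment from $G_k$ to a value of $f$. Hence, along every path,

$$|G_k|\le\Lambda,\qquad|G_{k+1}-G_k|\le\ell s_k\wedge2\Lambda .\tag{16}$$

Let $e_j=\mathbb E\big[|f-a|(X+\sigma_j\xi,\sigma_j)\wedge\sigma_j\big]$, and put

$$E=\mathfrak r+\sum_{k=1}^K\Big(e_{j_k}+\sum_{t=1}^m\frac{e_{j_k-t}}{\sqrt{mt}}\Big).$$

Write $a_j=a(U_j/\theta_j,\sigma_j)$. We compare four laws for the sequence $(U_j)$.

- Under $\mathbb P$, $U_j=\theta_jX+\mathsf B_{\theta_j}$, where $\mathsf B$ is a Brownian motion independent of $X\sim P$.
- Under $\bar{\mathbb P}$, the sequence starts as under $\mathbb P$ and follows (3) with drift $a_j$.
- Under $\mathbb P'$, it starts in the same way and has drift $\Pi_{B_k}a_j$.
- Under $\hat{\mathbb P}$, it is the sampler (3).

Under all four laws, the centers $G_k$ are computed from $f$ by the rule in (3). In particular, $G_k$ is the same function of the checkpoints $(U_{j_0},\dots,U_{j_k})$ in each case.

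*Step 1: the centers track $X$ under $\mathbb P$.* Let $\Omega$ be the event that $|a_j-X|\le R\sigma_j$ for all $j$. By (5), $\mathbb P(\Omega^c)\le n^{-10}$. Let $F_k$ be the event that $|f_{j_l}-a_{j_l}|\le s_l$ for all $1\le l\le k$. By Markov's inequality,

$$\mathbb P(F_{k-1}\setminus F_k)\le e_{j_k}/s_k,\qquad\mathbb P(F_k^c)\le E/s_k .$$

We have $|G_0-X|\le s_0$ and $\ell\ge2(R+1)$. Induction on $l$ then shows that, on $\Omega\cap F_k$, the projections defining $G_1,\dots,G_k$ are inactive and

$$|G_l-X|\le(R+1)s_l\qquad(l\le k).$$

In particular, on this event $a_j\in B_l$ throughout every block $l<k$.

On $\Omega\cap(F_{k-1}\setminus F_k)$, summing (16) over the remaining blocks gives $|G_K-X|\lessapprox s_k$. Therefore

$$\mathbb E_{\mathbb P}|G_K-X|\lessapprox s_K+\sum_{k=1}^Ke_{j_k}+n^{-10}\lessapprox E .\tag{17}$$

*Step 2: discretize and clip the true drift.* Let $\mathsf{TV}_k$ denote total variation between laws of the path up to index $j_k$. The process $U(\theta)=\theta X+\mathsf B_\theta$ satisfies $dU=M_\theta\,d\theta+d\mathsf B'_\theta$ in its own filtration. Here $\mathsf B'$ is a Brownian motion, and $M_\theta=a(U(\theta)/\theta,\theta^{-1/2})$ is the martingale of posterior means [6].

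We use this martingale structure as in [15]. Girsanov's theorem for bounded drifts and orthogonality of martingale increments give, for paths up to $j_k$,

$$\mathrm{KL}(\mathbb P\,\|\,\bar{\mathbb P})\le\frac12\sum_{j_0\le j<j_k}\Delta_j\,\mathbb E|M_{\theta_{j+1}}-M_{\theta_j}|^2\le\frac{\Lambda^2}{2ms_k^2}.$$

By Pinsker's inequality, $\mathsf{TV}_k(\mathbb P,\bar{\mathbb P})\le\Lambda\mathfrak r/s_k$.

When driven by the same noise, the chains $\bar{\mathbb P}$ and $\mathbb P'$ agree until some $a_j$ leaves the current ball. By Step 1, such an exit before $j_k$ has $\mathbb P$-probability at most $E/s_k+n^{-10}$. Its $\bar{\mathbb P}$-probability is larger by at most $\Lambda\mathfrak r/s_k$. Hence

$$\mathsf{TV}_k(\mathbb P,\mathbb P')\lessapprox E/s_k .\tag{18}$$

*Step 3: insert the learned drift.* Given the first checkpoints up to $U_{j_l}$, apply Lemma D.1 to block $l$, with $\varrho=\ell s_l$ and $\Delta=\Delta_{j_l}\asymp1/(ms_l^2)$. The coefficient of step $j=j_{l+1}-t$ is $\lessapprox1/(s_l\sqrt{mt})$. Moreover,

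$$|\Pi_{B_l}f_j-\Pi_{B_l}a_j|\lessapprox|f_j-a_j|\wedge\sigma_j .$$

By (18), the $\mathbb P'$-expectation of the right side is $\lessapprox e_j+E$. Since $\sum_{t\le m}(mt)^{-1/2}\le2$, the two transition kernels for block $l$ have $\mathbb P'$-expected total variation distance $\lessapprox E/s_l$.

By (7), the initial laws differ by at most $2\Lambda/n$. Sum over $l<k$ and use (18) once more. The laws of $(U_{j_0},\dots,U_{j_k})$ under $\mathbb P$ and $\hat{\mathbb P}$ then have total variation distance

$$\lessapprox E/s_k+1/n .\tag{19}$$

*Step 4: sum over scales.* For a 1-Lipschitz function $\varphi$, write

$$\varphi(G_K)=\varphi(0)+\sum_{k=1}^K\big(\varphi(G_k)-\varphi(G_{k-1})\big).$$

The $k$-th term depends only on the checkpoints up to $j_k$. By (16), its absolute value is $\lessapprox s_k\wedge1$. So (19) gives

$$\big|\mathbb E_{\mathbb P}\varphi(G_K)-\mathbb E_{\hat{\mathbb P}}\varphi(G_K)\big|\lessapprox\sum_{k=1}^K(s_k\wedge1)\Big(\frac E{s_k}+\frac1n\Big)\lessapprox E .$$

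By (17) and Kantorovich duality, the output law given $j_0$ is within $\mathsf W_1$ distance $\lessapprox E$ of $P$.

*Step 5: average over $j_0$.* For fixed $t\in\{0,\dots,m\}$, the indices $j_k-t$ are distinct as $(j_0,k)$ varies, and they lie in the grid. Thus the average of $\sum_ke_{j_k-t}$ over $j_0$ is at most

$$\frac1m\sum_je_j=(K+1)\,\mathcal E(f).$$

The average of $E$ is therefore at most $\mathfrak r+3(K+1)\mathcal E(f)$. Convexity of $\mathsf W_1$ completes the proof. ∎
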